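# From Weighted Graphs to Hypergraphs: Smoothed Reconstruction without Training Data, up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a hypergraph from its weighted projection, which counts the hyperedges containing each pair of nodes, when nothing is known about where the hypergraph came from. In the worst case this is impossible with as few as four hyperedges. We prove two results. (1) Take any hypergraph with $n$ nodes and $m\le(\frac14-\varepsilon)n\log_2 n$ hyperedges, and independently redraw each node–hyperedge incidence with probability at least $n^{-\gamma}$, where $\gamma=\gamma(\varepsilon)>0$ is small. A single map, given only $m$ and the weighted projection, recovers the perturbed hypergraph exactly with probability $1-o(1)$. (2) The constant $\frac14$ is optimal, and it cannot be reached at redrawing rate $n^{-\kappa}$ for any $\kappa>\frac12$. The results are information-theoretic: we do not claim that the map is efficient.

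## 1 Introduction

Group interactions are often recorded only through their pairs. Wang and Kleinberg [1] asked how much this projection destroys and how the damage can be repaired. They showed that reading hyperedges off maximal cliques can have doubly exponentially small accuracy, and they proposed learning from a training hypergraph of the same domain. They also found that edge multiplicities let a heuristic with no training beat the trained methods on most of their datasets. They left the limits of that setting open.

Multiplicities do not remove the worst case. The hypergraphs
$$\{123,\,145,\,246,\,356\}\qquad\text{and}\qquad\{124,\,135,\,236,\,456\}$$
share no hyperedge but have the same weighted projection. This remains true after each node is replaced by many copies. Such examples rely on exact coincidences, which suggests three questions.

**(Q1)** Does a vanishing amount of noise make *every* hypergraph recoverable?

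**(Q2)** If so, up to how many hyperedges?

**(Q3)** Must the reconstruction know the domain, or can one rule serve all domains?

**Smoothed reconstruction.** We use the smoothed model of Spielman and Teng [2]. An adversary chooses a hypergraph, with any amount of nesting, duplication or algebraic structure. A vanishing fraction of its incidences is then redrawn. We show that one rule recovers all such hypergraphs up to $(\frac14-o(1))n\log_2 n$ hyperedges. Beyond that point there are too few projections even for a uniformly random hypergraph. So the adversary cannot lower the threshold to first order.

**Previous work.** Bresler, Guo and Polyanskiy [3], later with Yao [4], found the recovery thresholds for Erdős–Rényi hypergraphs with a fixed hyperedge size, with and without multiplicities. Noisy and heterogeneous versions appear in [5, 6], and random intersection graphs in [7]. Each starts from a specified random model. LaRock and Lambiotte [8] enumerate hypergraphs with equal weighted projections.

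Our problem is also that of factoring a Gram matrix into $0/1$ factors. Kueng and Tropp [9] do this under a condition that forces $m=O(\sqrt n)$. Chen, Song, Tao and Zhang [10] treat random factors of full column rank. Arguments through the column span, following Odlyzko [11], likewise need $m\le n$.

The closest smoothed result is by Anari et al. [12]. It uses intersections of order at least three and gives no guarantee for pairs. For i.i.d. factors with $m$ proportional to $n$ and Gaussian noise, Barbier et al. [13] give evidence for a factorization transition.

Here only pairs are observed, the input is adversarial apart from the noise, and $m/n$ may tend to infinity.

## 2 Preliminaries

**Hypergraph.** We identify a hypergraph with its incidence matrix $X\in\{0,1\}^{n\times m}$. Rows $x_v$ are nodes and columns are hyperedges. We write $X\cong X'$ if the matrices differ by a column permutation. A *signed permutation* may also replace columns $u$ by their complements $\mathbf 1-u$. The matrix $X^a$ consists of the first $a$ rows, $X_T$ of the columns in $T$, and $X_{V,T}$ of rows $V$ and columns $T$.

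**Weighted projection.** $W(X)$ is the array of multiplicities $\langle x_v,x_w\rangle$ for $v\ne w$. Node degrees are not given.

**Smoothing.** Start from a fixed or random $0/1$ matrix $B$, the *base*. Independently of $B$, put each position into a *mask* with probability $\sigma$, and overwrite the masked entries by fair coins. All these choices are independent. The result is called *$\sigma$-smooth*, and we use the same term for vectors.

Given the base, the entries are independent and take each value with probability at least $\sigma/2$. Mixtures of $\sigma$-smooth laws are $\sigma$-smooth. So is the law of one row given other rows. A $\sigma$-smooth matrix is $\sigma'$-smooth for every $\sigma'\le\sigma$, because the redrawing can be done in two rounds.

**Conventions.** Unmarked logarithms are natural. $H$, $I$ and $D$ denote entropy, mutual information and relative entropy. $\tilde O$ hides powers of $\log n$ and constants depending on $\varepsilon$. *With overwhelming probability* (w.o.p.) means with probability $1-n^{-\omega(1)}$. Throughout, $n$ is large in terms of $\varepsilon$, and all bounds are uniform in the base.

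## 3 Analysis of Weighted Projection and Reconstruction

**Every smoothed hypergraph is recoverable (Q1).**

**Theorem 1.** *Fix $0<\varepsilon\le\frac1{10}$ and let $\gamma=10^{-6}\varepsilon$. For all large $n$ and all $m\le(\frac14-\varepsilon)n\log_2 n$, there is a map $\Phi$ such that every $n^{-\gamma}$-smooth $X\in\{0,1\}^{n\times m}$ satisfies*
$$\Pr\big[\Phi(W(X))\cong X\big]\ \ge\ 1-4n^{-\varepsilon/50}.$$

The same $\Phi$ works for every base. In particular, it covers every model whose incidences are independent given arbitrary latent variables, with probabilities in $[n^{-\gamma},1-n^{-\gamma}]$. Multiplicities are essential: for $m\ge n$, the unweighted projection of a smooth hypergraph is complete w.o.p.

**The threshold is sharp (Q2).**

**Theorem 2.** *Fix $\kappa\in[0,1]$ and $\varepsilon\in(0,1)$. Let $\sigma\le n^{-\kappa}$ and*
$$m=\Big\lceil\Big(\min\Big\{\tfrac14,\tfrac{1-\kappa}2\Big\}+\varepsilon\Big)n\log_2 n\Big\rceil .$$
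*For every map $\Phi$, there is a base whose $\sigma$-smoothing $X$ has $\Pr[\Phi(W(X))\cong X]=o(1)$.*

Thus no noise rate allows a constant above $\frac14$, and reaching $\frac14$ requires $\sigma\ge n^{-1/2-o(1)}$.

**Two domains cannot be confused (Q3).** Theorem 1 follows by minimax from the next statement.

**Theorem 3.** *Let $\varepsilon,\gamma,n,m$ be as in Theorem 1. Let $X,X'\in\{0,1\}^{n\times m}$ each be $n^{-\gamma}$-smooth, coupled in any way such that $W(X)=W(X')$. Then $X\cong X'$ with probability at least $1-2n^{-\varepsilon/50}$.*

In this regime, a training hypergraph can therefore raise the best achievable Jaccard score by only $o(1)$.

## 4 Reconstruction without Training Data

**Overview.** We prove Theorem 3 in four steps:

1. The projection leaves little entropy in the first $N\approx n$ rows.
2. Two explanations of those rows must then both accept a nearly smooth new row.
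3. This forces most of their hyperedges to be close.
4. Close explanations coincide.

Proofs are in the Appendix. Appending the same independent uniform columns to $X$ and $X'$ lets us assume $m=\lfloor(\frac14-\varepsilon)n\log_2n\rfloor$. Set
$$\alpha=\varepsilon/1000,\qquad \sigma=n^{-\gamma}=n^{-\alpha/1000},\qquad N=\lceil(1-\varepsilon)n\rceil,$$
$$s=\lfloor n^{1-10\alpha}\rfloor,\quad t=\lfloor sn^{-\alpha/2}\rfloor,\quad s'=n^{1-8\alpha},\quad r=n^{1-\alpha/12},\quad \Delta=n^{1-20\alpha}.$$

### 4.1 Bounding the Information Loss

**Theorem 4.** *If $X$ is $n^{-\varepsilon/10}$-smooth, then $H\big(X^N\mid W(X^N)\big)=\tilde O(n^{2-\varepsilon/10})$.*

The constant $\frac14$ arises here. A new node $u$ shows us $Au$, where $A$ holds the earlier rows. Consider two copies $u,\tilde u$ that share a small block of noise coins. The combination $u-2\tilde u$ encodes both copies in $2m$ bits. It can be decoded from $A$ and $A(u-2\tilde u)$ roughly when $2m<\frac n2\log_2n$.

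After a cheap modification, the shared coins cancel in this combination. They then act as a hash of the part of $A$ that is still unknown. So each new node removes uncertainty at a rate we can bound, whatever the base is.

### 4.2 Linking Two Explanations

Call fixed matrices $A,A'\in\{0,1\}^{N\times m}$ *linked* if there are random $x,x'\in\{0,1\}^m$ and $\sigma$-smooth laws $\mu,\mu'$ with
$$Ax=A'x',\qquad D(\mathrm{law}(x)\,\|\,\mu)\le\Delta,\qquad D(\mathrm{law}(x')\,\|\,\mu')\le\Delta .$$

**Lemma 5.** *In Theorem 3, $X^N$ and $X'^N$ are linked with probability at least $1-n^{-20\alpha}$.*

Split $[N]$ into two fixed halves. Call $V\subseteq[N]$ *large* if it omits at most $r$ rows, and let $V_1,V_2$ be its parts in the two halves. Call $A$ *regular* if the following hold.

- **(R1)** For large $V$, $j\in\{1,2\}$ and $|T|\le r$, the columns of $A_{V_j,T}$ together with $\mathbf 1$ are linearly independent. The only $0/1$ vectors in their span are $\mathbf 0$, $\mathbf 1$, these columns and their complements.
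- **(R2)** For large $V$ and nonzero $z\in\{0,\pm1\}^m$, the vector $Az$ is not constant on $V$.
- **(R3)** Every system $Az=y$ has at most $n^{2s}$ solutions $z\in\{0,\pm1\}^m$.

**Lemma 6.** *A $\sigma$-smooth $N\times m$ matrix is regular w.o.p.*

### 4.3 Matching the Hyperedges

When $m>n$, the full column spans carry no information. The next lemma restores linear algebra on small blocks.

**Lemma 7.** *Let $A,A'$ be linked and regular, and let $T\subseteq[m]$ have $|T|\ge2s/\sigma$. There are $S\subseteq T$ and $S'\subseteq[m]$, with $|S|=s$ and $|S'|\le s'$, such that the columns of $A_S$ have rank at most $t$ modulo the column span of $A'_{S'}$.*

**Lemma 8.** *W.o.p. a $\sigma$-smooth $N\times m$ matrix $A'$ has the following property. Suppose $u_1,\dots,u_s\in\{0,1\}^N$ are linearly independent and have rank at most $t$ modulo the span of at most $s'$ columns of $A'$. Then some $u_i$ is within Hamming distance $n^{1-\alpha/3}$ of a column of $A'$ or of its complement.*

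### 4.4 From Close to Exact

**Lemma 9.** *W.o.p. a $\sigma$-smooth $N\times m$ matrix $A$ has the following property. Suppose $A'\in\{0,1\}^{N\times m}$ has $W(A')=W(A)$, and a signed permutation of $A'$ differs from $A$ in at most $n^{2-\alpha/4}$ entries. Then $A'_{V,[m]}\cong A_{V,[m]}$ for some large $V$.*

## 5 Conclusion

After a vanishing perturbation, edge multiplicities allow exact reconstruction of any hypergraph up to the counting threshold, with no knowledge of the domain.

The result has three limitations. First, $\Phi$ comes from solving a very large finite game. Second, the noise gives every hyperedge $\Omega(n^{1-\gamma})$ nodes, so small hyperedges are not covered. Third, we show that $\Phi$ selects the correct preimage, but we do not show that no other preimage exists. It would be interesting to know whether noise rate $n^{-1/2}$ already reaches the constant $\frac14$.

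## References

[1] Y. Wang, J. Kleinberg. From graphs to hypergraphs: hypergraph projection and its remediation. ICLR 2024; arXiv:2401.08519.

[2] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.

[3] G. Bresler, C. Guo, Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. COLT 2024.

[4] G. Bresler, C. Guo, Y. Polyanskiy, A. Yao. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.

[5] S. Gong, Z. Li, Q. Xu. Detection and reconstruction of a random hypergraph from noisy graph projection. arXiv:2506.17527.

[6] A. Morgan, C. Guo. Achievability of heterogeneous hypergraph recovery from its graph projection. arXiv:2603.01268.

[7] A. Göbel, J. Ruff, L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.

[8] T. LaRock, R. Lambiotte. Exploring the non-uniqueness of node co-occurrence matrices of hypergraphs. arXiv:2506.01479.

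[9] R. Kueng, J. Tropp. Binary component decomposition, part I. SIAM J. Math. Data Sci., 2021.

[10] S. Chen, Z. Song, R. Tao, R. Zhang. Symmetric sparse Boolean matrix factorization and applications. arXiv:2102.01570.

[11] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. J. Combin. Theory A, 1988.

[12] N. Anari, C. Daskalakis, W. Maass, C. Papadimitriou, A. Saberi, S. Vempala. Smoothed analysis of discrete tensor decomposition and assemblies of neurons. NeurIPS 2018.

[13] J. Barbier, F. Camilli, J. Ko, K. Okajima. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974.

[14] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. Period. Math. Hungar., 1977.

[15] A. Ferber, V. Jain, Y. Zhao. On the number of Hadamard matrices via anti-concentration. Combin. Probab. Comput., 2022.

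[16] R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. STOC 1989.

[17] P. Erdős, A. Rényi. On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci., 1963.

[18] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[19] V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. Ann. Probab., 1983.

[20] T. Tao. Sumset and inverse sumset theory for Shannon entropy. Combin. Probab. Comput., 2010.

[21] J. Barbier, J. Ko, A. Rahman. A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189.

[22] S. Aaronson, H. Nguyen. Near invariance of the hypercube. Israel J. Math., 2016.

[23] A. Golovnev, O. Regev, O. Weinstein. The minrank of random graphs. IEEE Trans. Inf. Theory, 2018.

# Appendix

## A Two Tools

**Lemma 10.** *Let $x$ have independent $0/1$ coordinates, each taking either value with probability at least $\rho/2$. Let $M$ be a rational matrix with $d$ rows.*

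*(a) $\Pr[Mx=y]\le(1-\rho/2)^{\operatorname{rank}M}$.*

*(b) If $M$ has $\ell$ disjoint nonsingular $d\times d$ column blocks, then $\Pr[Mx=y]\le(2/\sqrt{\rho\ell})^d$.*

*(c) A linear form in $x$ with at least two nonzero coefficients lies in a given two-element set with probability at most $1-\rho^2/4$.*

*Proof.* For (a), fix the coordinates outside a column basis. At most one choice of the rest solves the system.

For (c), fix all coordinates except two with nonzero coefficients. The four remaining choices give at least three values.

For (b), scale $M$ to be integral. For $|u|\le\frac12$, each coordinate satisfies $|\mathbb E e^{2\pi iux_c}|\le e^{-2\rho u^2}$. Apply Fourier inversion on the $d$-torus, then Hölder's inequality across the $\ell$ blocks. A nonsingular integer matrix preserves Haar measure on the torus. The probability is therefore at most $(\int_{\mathbb R} e^{-2\rho\ell u^2}du)^d$. ∎

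**Lemma 11.** *Let $z$ be a random integer vector in a set of size at most $e^\Lambda$, whose Hamming balls of radius $\tau$ have size at most $e^\beta$. Let the random matrix $M$ be independent of $z$ given $\Sigma$. Suppose $\Pr[Mw=0\mid\Sigma]\le e^{-\lambda}$ for every integer vector $w$ with more than $\tau$ nonzero entries, where $1\le\lambda\le\Lambda$. Then*
$$H(Mz\mid M,\Sigma)\ \ge\ \frac{\lambda-1}{\Lambda}\big(H(z\mid\Sigma)-\beta-1\big).$$

*Proof.* Fix $\Sigma$. Let $p(z)$ be the probability of $z$, and $q(z)$ that of its ball. Jensen's inequality over $M$ gives
$$H(Mz\mid M)\ge\mathbb E f(-\log q(z)),\qquad f(u)=-\log\big(e^{-\lambda}+(1-e^{-\lambda})e^{-u}\big).$$
The function $f$ is increasing and concave, with $f(0)=0$ and $f(\Lambda)\ge\lambda-1$. Hence $f(u)\ge\frac{\lambda-1}\Lambda\min\{u,\Lambda\}$. A second use of Jensen's inequality gives
$$H(z)-\mathbb E\min\{-\log q(z),\Lambda\}=\mathbb E\log\frac{\max\{q(z),e^{-\Lambda}\}}{p(z)}\le\log(e^\beta+1)\le\beta+1.\qquad∎$$

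## B Proofs for Sec. 4

### B.1 Proof of Theorem 4

Put
$$\eta=n^{-\varepsilon/10},\quad K=\lfloor1/\eta\rfloor,\quad g=\lfloor\eta^3m/8\rfloor,\quad\tau=\lfloor\eta g\rfloor,$$
$$L=\frac{1-\varepsilon}2\log n,\qquad\theta=\frac{L-1}{2g\log2}\in(0,1).$$
Then
$$2/\sqrt{\eta\tau}\le e^{-L},\qquad 2m\log2\le(1-2\varepsilon)NL.\tag{1}$$
Randomly permuting the columns cannot decrease the entropy in question. So assume the columns are exchangeable.

Let $G$ record the whole mask and the overwritten entries of $B$. Put $\iota_a=I(x_{a+1};G\mid X^a)$. By the chain rule,
$$\sum_a\iota_a\le H(G)=\tilde O(\eta n^2).\tag{2}$$
Write $X_{>b}$ for the columns after the $b$-th, and define
$$U(a,b)=H\big(X^a\mid W(X^a),X^a_{>b}\big).$$
By the chain rule and exchangeability, every $S\subseteq[b]$ of size $g$ satisfies
$$H\big(X^a_S\mid W(X^a),X^a_{>b}\big)=U(a,b)-U(a,b-g).\tag{3}$$

**Claim.** *If $a<N$, $\eta m<b\le m$ and $2b\log2\le aL$, then*
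$$U(a+1,b)\le(1-\theta)U(a,b)+\theta U(a,b-g)+\iota_a+\tilde O(\eta n).\tag{4}$$

Let $A=X^a$ and $x=x_{a+1}$. Let $u$ be $x$ with its entries after the $b$-th set to zero. Put $\mathcal W=(W(A),A_{>b},x_{>b})$. The new row of the projection is $Ax$, so
$$U(a+1,b)=H(A,u\mid\mathcal W)-H(Au\mid\mathcal W)\le U(a,b)+H(u\mid A,x_{>b})-H(Au\mid\mathcal W).\tag{5}$$

Let $R$ be the mask of $x$ within $[b]$. It is independent of $(B,A,x_{>b})$, and w.o.p. $|R|\ge4Kg$. Fix such an $R$ and disjoint blocks $S_1,\dots,S_K\subseteq R$ of size $4g$. Write
$$u=\nu_0+\nu_1+\dots+\nu_K,$$
where for $j\ge1$ the vector $\nu_j$ holds the fair coins on $S_j$.

**An extra block of coins is cheap.** Let $\Theta=(A\nu_0,\dots,A\nu_K)$, so $H(\Theta)=\tilde O(Kn)$. Given $(A,x_{>b})$, draw copies $\Theta_1,\Theta_2,\dots$ of $\Theta$, independently of each other and of everything else. The quantities
$$I(\Theta_{i+1};\Theta_{i+2}\mid\mathcal W,\Theta_{\le i})=H(\Theta_{i+1}\mid\mathcal W,\Theta_{\le i})-H(\Theta_{i+2}\mid\mathcal W,\Theta_{\le i+1})$$
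telescope. So for some $i<K^2$ this quantity is at most $\delta=\tilde O(\eta n)$. Put $\mathcal W^+=(\mathcal W,\Theta_{\le i})$ and $\Psi(y)=H(Ay\mid\mathcal W^+)$.

A second telescoping sum gives $j\in[K]$ with
$$\Psi(\nu_1+\dots+\nu_j)-\Psi(\nu_1+\dots+\nu_{j-1})\le n\log(m+1)/K.$$
Let $\nu'$ be fresh fair coins on $S_j$. Set
$$P=A(\nu_1+\dots+\nu_{j-1}),\qquad Q=Au-P,\qquad F=A\nu'.$$
These are independent given $(A,x_{>b})$. We can generate $(P,F)$ from one copy of $\Theta$ and $Q$ from another, and likewise generate $P$ and $F$ from separate copies. Given $\mathcal W^+$, we therefore have $I(Q;P,F)\le\delta$ and $I(P;F)\le\delta$. With all terms conditioned on $\mathcal W^+$,
$$\begin{aligned}H(P+Q+F)-H(P+Q)&\le I(F;P+Q+F)\\&\le I(F;P+F)+I(F;Q\mid P+F)\\&\le H(P+F)-H(P)+2\delta .\end{aligned}$$
Hence
$$\Psi(u+\nu')\le\Psi(u)+\tilde O(\eta n).\tag{6}$$

**Two copies of the row.** Let $\Sigma=(B^a,x_{>b})$. Define $\tilde u$ to equal $u$ on $S_j$. Off $S_j$, draw it from the law of $u$ given $\Sigma$, independently of everything else. Then $\Psi(\tilde u)=\Psi(u)$. Put
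$$z=u+\nu'-2\tilde u .$$
Off $S_j$, this vector determines both $u$ and $\tilde u$. On $S_j$, it equals $\nu'-\nu_j$. By (6) and subadditivity,
$$2\Psi(u)+\tilde O(\eta n)\ \ge\ H(Az\mid\mathcal W^+)+H(A\tilde u\mid\mathcal W^+,Az).\tag{7}$$

**The first term of (7).** Given $(A,\Sigma)$, the variable $\mathcal W^+$ is independent of $z$. So this term is at least $H(Az\mid A,\Sigma)$. Given $\Sigma$, the matrix $A$ has independent entries and is independent of $z$. Also, $z$ takes at most $4^b\le e^{aL}$ values.

By (1) and Lemma 10(b), Lemma 11 applies with $\lambda=\Lambda=aL$ and $\beta=\tilde O(\tau)$. Therefore
$$H(Az\mid\mathcal W^+)\ge H(z\mid\Sigma)-\tilde O(\tau)\ge2H(u\mid\Sigma)-\tilde O(\eta n).\tag{8}$$

**The second term of (7).** W.o.p. $z$ vanishes on at least $g$ positions of $S_j$. Condition on this event, which depends only on $\nu_j,\nu'$. Let $S$ be the first $g$ such positions, and $\nu$ the restriction of $\tilde u$ to $S$. Put
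$$\Sigma'=\big(\mathcal W^+,\,S,\,Az,\,A\tilde u-A_S\nu\big).$$
The vector $\nu$ is uniform on $\{0,1\}^g$ and independent of $(A,\Sigma')$.

Expand $H(A_S\nu\mid\nu,\Sigma')$ row by row, conditioning further on the earlier rows of $A_S$. Apply Lemma 11 to each row, with $M=\nu^{\mathsf T}$, $\lambda=L$ and $\Lambda=g\log2$. Summing gives
$$H(A\tilde u\mid\mathcal W^+,Az)\ge2\theta\big(H(A_S\mid\Sigma')-\tilde O(n\tau)\big).$$
The set $S$ is independent of $A$. Beyond $(W(A),A_{>b},S)$, the variable $\Sigma'$ carries entropy $\tilde O(K^3n)$. Both $\theta K^3n$ and $\theta n\tau$ are $\tilde O(\eta n)$. By (3),
$$H(A\tilde u\mid\mathcal W^+,Az)\ge2\theta\big(U(a,b)-U(a,b-g)\big)-\tilde O(\eta n).\tag{9}$$

Now combine (7)–(9) and average over $R$. The discarded events cost $o(1)$, since all entropies are polynomial in $n$. We obtain
$$H(Au\mid\mathcal W)\ge H(u\mid\Sigma,R)+\theta\big(U(a,b)-U(a,b-g)\big)-\tilde O(\eta n).$$
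The pair $(A,G)$ determines $(B^a,R)$, so $H(u\mid\Sigma,R)\ge H(u\mid A,x_{>b})-\iota_a$. Together with (5), this proves the Claim.

**Solving the recursion.** Choose $E=\tilde O(\eta n)$ at least as large as both $\eta m$ and the last term of (4). We show by induction on $a$ that, for all $0\le b\le m$,
$$U(a,b)\le aE+\sum_{i<a}\iota_i+nm\exp\Big(\varepsilon\,\frac{2b\log2-(1-\varepsilon)aL}{2g\log2}\Big).\tag{10}$$
The case $a=0$ is clear. Consider $(a+1,b)$.

If $b\le\eta m$, the first term suffices. If $2b\log2\ge(1-\varepsilon)(a+1)L$, the last term suffices. Otherwise $a=\Omega(\eta n)$, so $2b\log2\le aL$ and (4) applies. The induction closes because
$$1-\theta+\theta e^{-\varepsilon}\le e^{-\theta\varepsilon(1-\varepsilon/2)}\le\exp\Big(-\frac{\varepsilon(1-\varepsilon)L}{2g\log2}\Big).$$
At $(a,b)=(N,m)$, the exponent in (10) is $-\Omega(\eta^{-3})$ by (1). Now (2) gives $U(N,m)=\tilde O(\eta n^2)$. ∎

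### B.2 Proof of Lemma 5

Let $A=X^N$ and $A'=X'^N$. Since $W(A)=W(A')$, the chain rule and Theorem 4 give
$$\sum_{v>N}\Big(I(x_v;A'\mid X^{v-1})+I(x'_v;A\mid X'^{v-1})\Big)\le H(A'\mid A)+H(A\mid A')=\tilde O(n^{2-100\alpha}).$$
Choose $v$ whose summand is at most $n^{1-40\alpha}$.

The first mutual information is the expected divergence of $\mathrm{law}(x_v\mid X^{v-1},A')$ from the $\sigma$-smooth law $\mathrm{law}(x_v\mid X^{v-1})$. Average both laws given $(A,A')$. By joint convexity of $D$, the same quantity bounds the expected divergence of $\mathrm{law}(x_v\mid A,A')$ from a $\sigma$-smooth law.

Argue likewise for $x'_v$. Since $Ax_v=A'x'_v$, Markov's inequality finishes the proof. ∎

### B.3 Proof of Lemma 6

Condition on the base. Note that $N\ge0.9n$ and $3^m\le n^{0.397n}$.

**(R1).** There are $e^{\tilde O(r)}$ choices of $V$ and $T$. By Lemma 10(a), a given column lies in the span of the others and $\mathbf 1$ with probability $e^{-\Omega(\sigma n)}$.

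Under full rank, a $0/1$ vector in the span is given by an affine function of the rows. This function is determined by $|T|+1$ pivot rows and the vector's values there. There are $e^{\tilde O(r)}$ choices of the pivot indices and values.

Expose the pivot rows. Unless the function is $0$, $1$, $x_c$ or $1-x_c$, each other row makes it non-Boolean with probability at least $\sigma^2/4$. This is Lemma 10(c), or is immediate if at most one coefficient is nonzero. The union bound $e^{\tilde O(r)-\Omega(\sigma^2n)}$ is negligible.

**(R2).** Vectors with support at most $r$ are covered by (R1). For any other $z$, Lemma 10(b) shows that $Az$ equals a given constant on a given large $V$ with probability at most $n^{-0.43n}$. There are at most $n^{(0.397+o(1))n}$ choices in total.

**(R3).** At most $(3m)^s3^{20}\le n^{2s}$ vectors in $\{0,\pm1\}^m$ are within Hamming distance $s$ of a given affine space of dimension below $20$. So if (R3) fails, we can choose solutions $z^0,\dots,z^{20}$, each at distance more than $s$ from the affine hull of the earlier ones.

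Form the matrix with the $20$ rows $z^i-z^0$. Every nontrivial combination of its rows has more than $s$ nonzero entries. We can therefore extract $\lfloor s/20\rfloor$ disjoint nonsingular blocks greedily.

By Lemma 10(b), this matrix annihilates all rows of $A$ with probability at most $n^{-8.8n}$. There are at most $3^{21m}\le n^{8.4n}$ such tuples. ∎

### B.4 Proof of Lemma 7

**Revealing coordinates costs entropy.** Let $w$ be a random integer vector such that $w_c>0$ implies $x'_c=0$, and $w_c<0$ implies $x'_c=1$. Then
$$\frac\sigma2\,\mathbb E|\operatorname{supp}w|\le\mathbb E\,D\big(\mathrm{law}(x'\mid w)\,\|\,\mu'\big)\le H(w)+\Delta .\tag{11}$$
The first inequality holds because $\mu'$ gives probability at most $(1-\sigma/2)^j$ to any assignment of $j$ coordinates. The middle term equals $I(x';w)+D(\mathrm{law}(x')\|\mu')$, which gives the second.

**A nearly uniform block.** Given $x$, draw a mask $R$ from its conditional law under $\mu$. This leaves the divergence unchanged. Let $S$ be the first $s$ elements of $R\cap T$. If there are fewer than $s$, use the first $s$ elements of $T$.

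The latter event has probability at most $e^{-s/4}$ under $\mu$. By data processing, its actual probability is $O(\Delta/s)$. Outside this event, $\mu$ makes $x_S$ uniform given $Y=(R,x_{[m]\setminus S})$. The chain rule for divergence gives
$$H(x_S\mid Y)\ge s\log2-O(\Delta).\tag{12}$$

**Redrawing the block changes few coordinates of $x'$.** Let $k=\lfloor n^\alpha\rfloor$. Given $Y$, draw independent copies $(x^i,x'^i)$ for $0\le i\le k$. Put $w^i=x'^i-x'^0$. Then
$$A'w^i=A_S(x^i-x^0)_S .$$
The right side has entropy $\tilde O(s)$. By (R3), so does $w^i$. By (11), $\mathbb E|\operatorname{supp}w^i|=\tilde O(s/\sigma)$.

Call $i\ge1$ *light* if $|\operatorname{supp}w^i|\le n^{1-9\alpha}$. Each index is light with probability at least $\frac12$.

**The changes have a nearly common support.** Let $w$ be the sum of the light $w^i$. All signs are dictated by $x'^0$, so nothing cancels. Hence $\operatorname{supp}w$ is the union of the light supports and has size at most $s'$.

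By (R1), $A'w$ determines $w$. Also, $A'w$ is $A_S$ times an integer vector with entries in $[-k,k]$. Thus $H(w)=\tilde O(s)$, and (11) gives
$$\mathbb E|\operatorname{supp}w|=\tilde O(s/\sigma).$$

Let $S'$ be the union of the light supports with $i<k$. If $k$ is light, let $\xi$ be $w^k$ with its entries on $S'$ set to zero. Otherwise let $\xi$ be a special symbol, with empty support. By symmetry among the $k$ copies,
$$\mathbb E|\operatorname{supp}\xi|\le\mathbb E|\operatorname{supp}w|/k,\qquad\text{so}\qquad H(\xi)=\tilde O\big(s/(\sigma k)\big).$$

Condition on $Y$, on copies $0,\dots,k-1$, and on $\xi$. By (12), the entropy of $x^k_S$ falls short of $s\log2$ by $\tilde O(s/(\sigma k))=o(t)$ on average. The shortfall is never negative. So for some outcome with $k$ light, $x^k_S$ has at least $2^{s-t}$ possible values.

An affine space of dimension $d$ contains at most $2^d$ points of the cube. The differences of these values therefore span at least $s-t$ dimensions. In this outcome, $x^k$ is fixed off $S$ and $x'^k$ is fixed off $S'$. So $A_S$ maps every such difference into the column span of $A'_{S'}$. ∎

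### B.5 Proof of Lemma 8

Condition on the base, and write $a_v$ for the rows of $A'$. The $u_i$ lie in the span of columns $A'_{S'}$ and at most $t$ *extra* $0/1$ vectors, chosen among the $u_i$. Choose at most $s'+t$ pivot rows, such that restriction to them is injective on this span.

**A linear map that is often Boolean.** A *description* lists $S'$, the extra vectors, the pivot indices, and the values of the $u_i$ there. Since $ss'=o(tn)$, there are at most $e^{tn}$ descriptions.

Fix a description, expose its pivot rows, and solve for the coefficients by a fixed rule. This gives a rational $s\times m$ matrix $M$ and shifts $y_v$. If the description is realized, then $Ma_v+y_v\in\{0,1\}^s$ for every other row $v$.

These events are independent; call their probabilities $p_v$. By a union bound, w.o.p. every realized description has $\prod_vp_v\ge e^{-2tn}$. So for some shift $y$, and some $x$ distributed as one row given the base,
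$$\Pr\big[Mx+y\in\{0,1\}^s\big]\ge e^{-3t}.\tag{13}$$

**The structure of $M$.** Let $\ell=\lceil256/\sigma\rceil$. Take a largest row set $Q$ such that the rows of $M$ in $Q$ have $\ell$ disjoint nonsingular column blocks $C_1,\dots,C_\ell$. Lemma 10(b) bounds the left side of (13) by $4^{-|Q|}$. Thus $|Q|\le3t$.

Put $C=\bigcup_jC_j$. For a row $i\notin Q$ and each $j$, subtract from row $i$ the combination of rows in $Q$ that agrees with it on $C_j$. Suppose all $\ell$ residuals had at least $\ell$ nonzero entries outside $C$. We could then extend the blocks by distinct columns and add $i$ to $Q$, contradicting maximality. So some residual $f_i$ has fewer than $\ell$ nonzero entries outside $C$. For $i\in Q$, put $f_i=0$.

Start with $J=C$. While some $f_i$ has at least two nonzero entries outside $J$, select it and add its support to $J$. Suppose $k$ residuals are selected.

On the event in (13), the coordinates $Q$ of $Mx$ take at most $2^{3t}$ values. Each value confines every $\langle f_i,x\rangle$ to a two-element set. Expose coordinates in the order they joined $J$. Lemma 10(c) gives
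$$e^{-3t}\le2^{3t}(1-\sigma^2/4)^k .$$
Hence $k=O(t/\sigma^2)$ and $|J|=O(t/\sigma^3)$.

Let $\mathcal E$ be spanned by the extra vectors, the $u_i$ with $i\in Q$, and the columns $A'_J$. These are at most $t_1=O(t/\sigma^3)$ vectors, all with $0/1$ entries. Every $f_i$ has at most one nonzero entry outside $J$, so
$$u_i=q_iA'_{c_i}+e_i,\qquad e_i\in\mathcal E,\tag{14}$$
for some column $c_i$ and scalar $q_i$. Take $q_i=0$ whenever $A'_{c_i}\in\mathcal E$. By linear independence, at least $s-t_1\ge s/2$ distinct columns occur with $q_i\ne0$.

**A second union bound.** There are at most $2^{t_1n}$ choices of $\mathcal E$. By Cramer's rule, each $q_i$ has $n^{O(t_1)}$ possible values. Given $q_i$, the vector $e_i$ has at most $4^{t_1}$ possibilities, because it is determined by $t_1$ entries, each in $\{0,1,-q_i,1-q_i\}$. So the tuple $(c_i,q_i,e_i)_{i\le s}$ lies in a fixed family of size
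$$e^{O(t_1n)}=\exp\big(O(sn^{1-\alpha/2+3\gamma})\big).$$

For $q_i\neq0$, equation (14) permits both values of $A'_{vc_i}$ only if $(q_i,e_{iv})$ is $(1,0)$ or $(-1,1)$. At such a row, $u_i$ agrees with the column or with its complement, respectively.

If the conclusion fails, the tuple therefore prescribes at least $sn^{1-\alpha/3}/2$ distinct entries of $A'$. This has probability at most $\exp(-sn^{1-\alpha/3-\gamma}/4)$. Since $4\gamma<\alpha/6$, the union bound is negligible. ∎

### B.6 Proof of Lemma 9

Condition on the base. Let $\tilde A$ be the signed permutation, and put $Z=\tilde A-A$. Denote their rows by $\tilde a_v$, $a_v$ and $z_v$. Complementing a column $u$ changes its contribution to a pair $\{v,w\}$ by $1-u_v-u_w$. Thus
$$\langle\tilde a_v,\tilde a_w\rangle-\langle a_v,a_w\rangle=y_v+y_w\qquad(v\ne w),\tag{15}$$
with $2y_v\in\mathbb Z$ and $|y_v|\le m$.

**$Z$ has low rank.** Let $d=\lceil n^{1-\alpha/5}\rceil$. Fix $Z$, $y$, and a set $V_0$ of $d$ linearly independent rows of $Z$. There are $\exp(\tilde O(n^{2-\alpha/4}))$ choices.

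Expose the rows $V_0$ of $A$. For $v\notin V_0$, equation (15) prescribes
$$\langle z_w,a_v\rangle=y_v+y_w-\langle\tilde a_w,z_v\rangle\qquad(w\in V_0).$$
By Lemma 10(a), all these equations hold with probability $\exp(-\Omega(\sigma dn))$. So w.o.p. every such $Z$ has rank below $d$.

**$Z$ involves few columns.** Put $p=n^{-\alpha/10}$ and $Z_0=Z$. Suppose $Z_j$ arises from $Z$ by zeroing rows and columns, and has $D_j$ nonzero entries. Sample each row and each column with probability $p$. Call a row or column *exceptional* if it is outside the span of the sampled rows or columns.

At most $d$ sampled rows lie outside the span of the other sampled rows. So the expected number of exceptional rows is at most $d/p$, and likewise for columns. By Markov's inequality, some sample has $O(d/p)$ exceptions, while its indices and the nonzero entries in its rows and columns number $O(pm+pD_j)$.

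Zero the exceptional rows and columns to get $Z_{j+1}$. Let $P,C$ be the sampled rows and columns, and let $+$ denote the pseudoinverse. Each remaining entry $(v,c)$ equals
$$(Z_j)_{v,C}\,\big((Z_j)_{P,C}\big)^{+}\,(Z_j)_{P,c}.$$
Thus $Z_{j+1}$ is determined by a list of $O(pD_j+pm+d/p)$ indices and signed positions.

There are $n^{O(k)}$ lists of length at most $k$. Requiring $A+Z_{j+1}$ to be a $0/1$ matrix prescribes $A$ on the support of $Z_{j+1}$. So w.o.p., for all $k\ge\sqrt n$, every such matrix described by a list of length at most $k$ has $O(k\log n/\sigma)$ nonzero entries. It follows that
$$D_{j+1}\le n^{-\alpha/11}D_j+n^{1-\alpha/11}.$$
After $O(1/\alpha)$ rounds, $D_j\le3n^{1-\alpha/11}$. Only $O(n^{1-\alpha/10})$ rows and columns have been zeroed. Hence, on a large row set $V$, the matrices $A$ and $\tilde A$ differ only in a set $T$ of at most $r$ columns.

**The remaining columns agree.** By Lemma 6, we may assume $A$ is regular. For $j=1,2$, subtract the mean from each column of $A_{V_j,T}$ and $\tilde A_{V_j,T}$, obtaining $P_j$ and $\tilde P_j$. Then (15) gives
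$$\tilde P_1\tilde P_2^{\mathsf T}=P_1P_2^{\mathsf T}.$$
By (R1), this matrix has rank $|T|$. So $\tilde P_j$ has full column rank and the same column span as $P_j$.

By (R1) again, $\tilde P_j=P_j\Pi_j$ for signed permutation matrices $\Pi_j$. The displayed identity gives $\Pi_1\Pi_2^{\mathsf T}=\mathrm{Id}$, so $\Pi_1=\Pi_2$. Therefore $A'$ is a signed permutation of $A$ on all of $V$.

Let $C$ be the set of complemented columns. Since $W(A')=W(A)$,
$$\sum_{c\in C}(1-A_{vc}-A_{wc})=0\qquad\text{for all distinct }v,w\in V.$$
Thus $A\mathbf 1_C$ is constant on $V$, and (R2) gives $C=\emptyset$. ∎

## C Proofs for Sec. 3

### C.1 Proof of Theorem 3

Let $A=X^N$ and $A'=X'^N$. With probability at least $1-2n^{-20\alpha}$, they are linked and regular, and have the properties in Lemmas 8 and 9. Assume this.

Let $T$ be the set of columns of $A$ at distance more than $n^{1-\alpha/3}$ from every column of $A'$ and every complement of one. If $|T|\ge2s/\sigma$, Lemma 7 supplies $s$ of them with rank at most $t$ modulo at most $s'$ columns of $A'$. They are linearly independent by (R1), which contradicts Lemma 8. So $|T|<2s/\sigma$.

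By (R1), each column of $A$ is at distance more than $r$ from every other column and from its complement. The columns outside $T$ therefore have distinct partners in $A'$. Matching the rest arbitrarily gives a signed permutation of $A'$ that differs from $A$ in at most
$$mn^{1-\alpha/3}+2sn/\sigma\le n^{2-\alpha/4}$$
entries.

By Lemma 9, we may permute the columns of $X'$ so that it agrees with $X$ on a large set $V$. For any other node $v$, equality of the projections shows that $A(x_v-x'_v)$ vanishes on $V$. By (R2), $x_v=x'_v$. Finally, $20\alpha=\varepsilon/50$. ∎

### C.2 Proof of Theorem 1

Consider the finite zero-sum game in which one player chooses a base and the other a reconstruction map. The payoff is the error probability after smoothing at rate $n^{-\gamma}$.

Against any law on bases, output a sample $X'$ from the conditional law of $X$ given $W(X)$. Then $X'$ has the same law and the same projection as $X$. By Theorem 3, the error is at most $2n^{-\varepsilon/50}$. The minimax theorem gives one randomized map with this error bound for every base.

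Let $\Phi(W)$ be the hypergraph that this map outputs with probability above $\frac12$, or an arbitrary one if there is none. Whenever $\Phi$ errs, the randomized map errs with probability at least $\frac12$. So the error at most doubles. Averaging covers random bases. ∎

### C.3 Proof of Theorem 2

It suffices to give a random base. Each value of $W$ is decoded correctly for at most $m!=2^{\tilde O(n)}$ matrices.

If $\kappa\le\frac12$, take $B$ uniform, so that $X$ is uniform. W.o.p. every multiplicity is within $\sqrt m\log n$ of $m/4$. There are at most $2^{(1/4+o(1))n^2\log_2n}$ such projections and $2^{nm}$ matrices. The success probability is $o(1)$.

If $\kappa>\frac12$, make the first $k=\lfloor\varepsilon n\rfloor$ rows of $B$ uniform and the others zero. Condition on the last $n-k$ rows of $X$. W.o.p. each has at most $n^{1-\kappa}\log^2n$ ones. Then w.o.p. every multiplicity between the two groups lies in a fixed interval of length $n^{(1-\kappa)/2+o(1)}$. Hence $W$ lies in a fixed set of size at most
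$$(m+1)^{k^2/2}\,n^{kn((1-\kappa)/2+o(1))}\le2^{kn\left(\frac{1-\kappa}2+\frac\varepsilon2+o(1)\right)\log_2n}.$$
The first $k$ rows are uniform over $2^{km}$ values, so the success probability is again $o(1)$. ∎

## D Additional Related Work

Several ingredients come from elsewhere.

Lemma 10(a) is Odlyzko's observation [11]. Part (b) is a form of Halász's inequality [14], with the Hölder proof used in [15]. Lemma 11 is an entropy version of the leftover hash lemma [16], and its row-by-row use is the usual block-source argument. The decoding in (8) and (R2) goes back to Erdős–Rényi coin weighing [17].

The proof of (6) combines pinning [18] with the Kaimanovich–Vershik inequality [19]. Inequality (7) follows the proof of the entropic Ruzsa triangle inequality [20]. Varying rows and columns separately is related to the multiscale cavity method [21].

Maps that nearly preserve the cube, as in (13), were studied by Aaronson and Nguyen [22]. Describing a sparse low-rank matrix by a few rows and columns, as in Lemma 9, is an idea of Golovnev, Regev and Weinstein [23].
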